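# Timely Remote Inference with Many Sources and Any Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a remote inference system in which $M$ sources send buffered features over $N$ channels with random, non-preemptive transmission times. The inference error of each source is a bounded, possibly non-monotonic function of its Age of Information (AoI). Shisher, Sun, and Hou proved that an index policy is asymptotically optimal when finitely many source classes are replicated, $N$ grows in proportion to $M$, transmission times are bounded, and a global attractor condition holds. We give a different, randomized policy that needs none of these four hypotheses. Let $\omega$ bound the range of each weighted error function, and suppose every transmission time satisfies $\mathbb E[T^3]\le\kappa\,\mathbb E[T]$. Then the policy's total average error exceeds the Lagrangian lower bound by at most $7\omega\sqrt{\kappa M}$, for all $M$ and $N$. For fixed $\omega$ and $\kappa$, the gap per source therefore vanishes even on a single channel. Whenever $M\ge 2N$, the order $\sqrt M$ is the best possible worst-case guarantee relative to this lower bound. If the transmission times are only dominated by a common distribution with finite mean, the gap per source still vanishes uniformly in $N$.

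## I. Introduction

An edge server may run predictors for thousands of sensors while owning only a few radio channels. Each predictor works with a feature that was generated some time ago. The age of that feature, called the Age of Information, determines the expected inference error. Shisher, Sun, and Hou [1], extending [2], showed that the error need not increase with the age. They accordingly let each source choose which of its recent features to send, and formulated the resulting scheduling problem as a restless bandit.

Their multi-source theorem states that a Whittle index policy, combined with a dual rule for feature selection, is asymptotically optimal. The limit replicates a fixed set of sources and channels, so the number of channels grows linearly with the number of sources. The theorem also assumes bounded transmission times and a uniform global attractor, and it gives no rate.

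Proportional scaling helps because demand averages out across channels within each slot. A system with few channels has no such averaging. We show that averaging over time can replace it. The relevant parameter is the share of total capacity held by one source, and this share can be small even when $N=1$. For bounded error functions and i.i.d. transmission times at each source, our contributions are as follows.

- We design a scheduler that simulates a closed queueing network and runs the simulation clock through a token bucket. It follows one single-source rule per source, and its loss has an explicit bound (Theorem 1).
- When third moments are finite, the gap to the Lagrangian bound is at most $7\omega\sqrt{\kappa M}$ for every $M$ and $N$ (Theorem 2). All sources may differ. No attractor, aperiodicity, or non-degeneracy condition is used, and the AoI is not truncated.
- When the transmission times have a common integrable envelope, the gap is $\omega\cdot o(M)$ uniformly in $N$ (Theorem 3). In the scaling of [1], finite means suffice.
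- For all $M\ge 2N$, there is an instance with $\omega=1$ and transmission times in $\{1,2\}$ on which every policy exceeds the Lagrangian bound by $\Omega(\sqrt M)$ (Theorem 4). Two examples show that the attractor condition cannot simply be deleted from the theorem of [1], and that our results need some uniform condition on the transmission times.

### A. Related Works

The closest work is [1]. A later paper [3] obtains a convergence rate for multi-task inference with discounted costs, one-slot transmissions, and proportionally growing resources.

For average-reward restless bandits with finite state spaces, the attractor assumption was removed in [4]–[6]. Zhang, Hong, and Wang [7] obtain an $O(M^{-1/2})$ gap per arm for fully heterogeneous arms under a uniform mixing condition. Faster rates hold for identical arms under non-degeneracy and local stability [8], [9], and we do not improve those rates under those hypotheses. All of these results take the budget proportional to the number of arms. Their mixing conditions, where imposed, can fail in our model, because the optimal rule for a source is often periodic with a period that grows with $M/N$.

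With one-slot transmissions, our problem is related to recharging bandits. Kleinberg and Immorlica [10] give an approximation scheme for concave rewards. Papadigenopoulos, Caramanis, and Shakkottai [11] obtain a ratio $1-O(N^{-1/2})$ for monotone rewards. Gąsieniec et al. [12] show that pinwheel instances with long periods can be scheduled at density close to one, which is a deterministic precursor of our small-share principle. These models have no random transmission times. We know of no earlier gap bound for the model of [1] that vanishes per source uniformly in $N$.

We borrow three ideas from queueing theory. Our release rates are the store-and-forward allocation of Massoulié and of Bonald and Proutière [13], whose product form is insensitive [14]. Shah, Walton, and Zhong [15] emulated this allocation to schedule open switched networks. Comparison with servers that never idle is due to Gamarnik and Goldberg [16]; see also [17]. Here the network is closed, and a source's next request depends on a transmission time that the scheduler learns only later. The token bucket resolves this dependence.

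## II. Multi-source Remote Inference: Model and Lower Bound

### A. System Model and Problem Formulation

Time is slotted, and all $N$ channels are idle at time $0$. Source $m\in\{1,\dots,M\}$ has a buffer of $B_m$ features, a weight $w_m>0$, and a bounded error function $p_m:\{1,2,\dots\}\to\mathbb R$.

Its $i$-th transmission starts in slot $S_{m,i}$ and carries the feature in buffer position $b_{m,i}\in\{0,\dots,B_m-1\}$. The transmission holds one channel for $T_{m,i}$ slots. It is delivered and acknowledged at the beginning of slot $D_{m,i}=S_{m,i}+T_{m,i}$, and $S_{m,i+1}\ge D_{m,i}$. The $T_{m,i}$ are mutually independent. For each $m$ they are copies of a positive integer variable $T_m$ with finite mean $\tau_m$. The AoI is
$$\Delta_m(t)=t-S_{m,i}+b_{m,i},\qquad D_{m,i}\le t<D_{m,i+1}.$$
Before the first delivery, $\Delta_m(t)=\Delta_m(0)+t$, where $\Delta_m(0)\ge1$ is arbitrary.

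A policy $\pi$ is causal and signal-agnostic, and it may randomize. It learns $T_{m,i}$ only through the acknowledgment, and it keeps at most $N$ transmissions in progress in every slot. The problem of [1] is to minimize
$$\bar p_\pi=\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{t=0}^{H-1}\sum_{m=1}^M w_m\,p_m(\Delta_m(t)).$$
We write $\bar p_{\rm opt}=\inf_\pi\bar p_\pi$.

The results also hold if the receiver keeps the freshest delivered feature instead of the last one. Our policy uses a fixed buffer position for each source, so the two conventions agree after finitely many deliveries. In the lower bounds, any transmission that the receiver would discard can be simulated instead of sent.

### B. Single-source Rules and the Lagrangian Bound

Define
$$g_m(\delta)=w_m\big(\sup p_m-p_m(\delta)\big),\qquad P=\sum_m w_m\sup p_m,\qquad \omega=\max_m\sup_\delta g_m(\delta).$$
We call $g_m\ge0$ the *gain* of source $m$.

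**Definition 1 (Rule).** A rule for source $m$ is a pair $(b,x)$. Here $b$ is a buffer position, and $x$ is an integer function such that $x(k)-k$ is nonnegative and bounded. The rule always sends position $b$. After starting a transmission of length $k$, it starts the next one $x(k)$ slots later. Its mean period, load, and value are
$$\theta=\mathbb E[x(T_m)],\qquad \rho=\frac{\tau_m}{\theta},\qquad v=\frac1\theta\,\mathbb E\sum_{k=T_m}^{x(T_m)+T_m'-1}g_m(b+k),$$
where $T_m'$ is an independent copy of $T_m$. The *null rule* never transmits and is assigned $\rho=v=0$.

Let $\mathcal K_m\subseteq[0,1]\times[0,\omega]$ be the set of pairs $(\rho,v)$ of all rules of source $m$. Put
$$V=\sup\Big\{\sum_m v_m:\ (\rho_m,v_m)\in\operatorname{conv}\mathcal K_m,\ \sum_m\rho_m\le N\Big\},\qquad \bar p_{\rm LB}=P-V.$$
The null rules are strictly feasible, so Lagrange duality gives
$$V=\min_{\lambda\ge0}\Big\{\lambda N+\sum_m\beta_m(\lambda)\Big\},\qquad \beta_m(\lambda)=\sup_{(\rho,v)\in\mathcal K_m}(v-\lambda\rho).\tag{1}$$
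Appendix A shows that $\beta_m(\lambda)$ is the optimal net gain of source $m$ when channel use costs $\lambda$ per slot. Thus $\bar p_{\rm LB}$ is the Lagrangian bound of [1].

A *profile* assigns one rule to each source, with $\sum_m\rho_m\le N$. Its value and its *mean share* are
$$U=\sum_m v_m,\qquad \eta=\sum_m\frac{v_m}{U}\cdot\frac{\rho_m}{N},$$
with $\eta=0$ if $U=0$.

**Lemma 1.**

(a) Every policy satisfies $\bar p_{\rm LB}\le\bar p_\pi\le P$.

(b) Suppose $V>0$, and let $n=\max\{N,V/\omega\}$. There is a profile with
$$V-2V/n\le U\le V\qquad\text{and}\qquad \eta U\le V/n.$$

*Proof.* See Appendix A. ∎

If $V=0$, every policy is optimal. We assume $V>0$ from now on.

## III. Scheduling with a Virtual Clock

Fix a profile, and let $\mathcal M$ be the set of sources with non-null rules $(b_m,x_m)$. The other sources never transmit. In this section and in Appendices B–F, sums over sources range over $\mathcal M$.

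### A. The Virtual Network

**Definition 2 (Cover).** A cover consists of countably many distributions $\Gamma_j$ on $\{1,2,\dots\}$ with finite means $\bar\tau_j$, together with weights $\alpha_{mj}\ge0$ satisfying $\sum_j\alpha_{mj}=1$. We require that each $T_m$ is stochastically dominated by $\sum_j\alpha_{mj}\Gamma_j$. The cover is *simple* if it is finite and all $\alpha_{mj}\in\{0,1\}$.

The parameters of the policy are a cover, slacks $s_j>0$, and a real bucket depth $K>0$. Define
$$\mu_j=s_j+\sum_{m}\frac{\alpha_{mj}}{\theta_m},\qquad d_m=\sum_j\frac{\alpha_{mj}}{s_j}.$$
We require $d_m<\infty$ and $\sum_j\mu_j\bar\tau_j<\infty$.

Let $\xi_j$ be independent exponential variables of mean one. For $W\subseteq\mathcal M$ and $m\in W$, put
$$\Lambda_m=\sum_j\frac{\alpha_{mj}\xi_j}{\mu_j},\qquad \Phi(W)=\mathbb E\prod_{l\in W}\Lambda_l,\qquad \varphi_m(W)=\frac{\Phi(W\setminus\{m\})}{\Phi(W)}.$$
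Since $\sum_j\alpha_{mj}/\mu_j\le d_m$, all moments of $\Lambda_m$ are finite. Hence $0<\Phi(W)<\infty$.

The virtual network evolves in continuous time. Each source is either *waiting* or *resting*, and initially all sources wait. When the waiting set is $W$, source $m\in W$ is *released* at rate $\varphi_m(W)$. After its $i$-th release it rests for $x_m(T_{m,i})+K$ time units and then waits again.

For a simple cover, $\Phi(W)=\prod_j n_j!/\mu_j^{n_j}$, where $n_j$ counts the waiting sources with $\alpha_{mj}=1$. In that case group $j$ has a Poisson clock of rate $\mu_j$. Each tick releases a uniformly chosen waiting member of the group, if there is one.

### B. The Scheduling Policy

The scheduler keeps a virtual clock $\sigma(t)$ and a credit $\ell(t)\in[0,K]$.

> **Algorithm 1: Virtual-clock scheduling**
>
> Set $\sigma(-1)=\ell(-1)=0$. In each slot $t=0,1,\dots$:
>
> 1. Read the acknowledgments, and let $F(t)$ be the number of idle channels.
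> 2. Run the virtual network from time $\sigma(t-1)$. Stop as soon as it has made $F(t)$ releases or $\ell(t-1)+1$ units of virtual time have elapsed. Call the stopping time $\sigma(t)$. If $F(t)=0$, then $\sigma(t)=\sigma(t-1)$.
> 3. For each source $m$ released in step 2, send the feature in position $b_m$ on an idle channel.
> 4. Set $\ell(t)=\min\{K,\ \ell(t-1)+1-\sigma(t)+\sigma(t-1)\}$.

We denote the average error of this policy by $\bar p_{\rm vc}$. A rest period depends on a transmission time that is unknown when the rest begins. The next lemma shows that the scheduler always learns it in time.

**Lemma 2.** Algorithm 1 is a feasible causal policy, and $S_{m,i+1}-S_{m,i}\ge x_m(T_{m,i})$ for all $m$ and $i$.

*Proof.* Put $y(t)=\sigma(t)+\ell(t)$. Step 4 gives
$$\sigma(t)\le y(t)=\min\{\sigma(t)+K,\ y(t-1)+1\}.\tag{2}$$
Suppose a release of source $m$ at virtual time $u$ is executed in slot $S$ and has length $T$. Then $u>\sigma(S-1)$, so $y(S-1)<u+K$. By (2),
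$$\sigma(t)<u+K+(t-S+1)\qquad\text{for all }t\ge S.$$
The rest ends at virtual time $u+K+x_m(T)$. The clock can reach this time in slot $t$ only if $t\ge S+x_m(T)\ge S+T$, and by then the acknowledgment has arrived. This proves causality and the spacing bound. Step 2 enforces the channel limit. ∎

### C. Performance of the Policy

The policy loses gain in two ways: sources are delayed in the virtual network, and the virtual clock runs slower than real time. The next two lemmas bound these losses.

**Lemma 3.**

(a) For all $W$ and $j$, we have $\sum_{m\in W}\alpha_{mj}\varphi_m(W)\le\mu_j$.

(b) Let $A_m(u)$ count the releases of source $m$ by virtual time $u$. Then $A_m(u)/u$ converges almost surely to a constant $r_m\ge1/(\theta_m+K+d_m)$.

*Proof.* See Appendix B. ∎

Choose any $L\ge\max\{N,\sum_j\mu_j\bar\tau_j\}$. Let $\nu$ be the measure $\sum_j\mu_j\Gamma_j$, with enough mass added at $1$ to make $\sum_k k\,\nu(k)=L$. For an integer $h\ge1$, define
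$$a_1=\sum_k(k-h)^+\nu(k),\qquad a_3=\sum_k\min(k,h)^3\,\nu(k),$$
$$\chi=1-\frac NL+\frac{a_1}{L}+\frac{a_3}{2KL^2}.\tag{3}$$

**Lemma 4.** The virtual clock satisfies $\liminf_{t\to\infty}\mathbb E[\sigma(t)]/t\ge1-\chi$.

*Proof.* See Appendix C. ∎

**Theorem 1.** For every profile and all parameters as above,
$$P-\bar p_{\rm vc}\ \ge\ (1-\chi)\,U-\sum_m v_m\rho_m\,\frac{K+d_m}{\tau_m}.\tag{4}$$

*Proof.* See Appendix D. ∎

A deeper bucket reduces $\chi$ but lengthens every rest. Balancing these two effects gives the square-root rate of the next section.

## IV. Asymptotic Optimality for Any Number of Channels

### A. Upper Bounds on the Gap

**Theorem 2.** Suppose $\kappa=\max_m\mathbb E[T_m^3]/\mathbb E[T_m]$ is finite.

(a) For every profile, the parameters of Algorithm 1 can be chosen so that
$$P-\bar p_{\rm vc}\ge\big(1-6\sqrt{\kappa\eta}\,\big)U.$$
With the profile of Lemma 1(b), for all $M$ and $N$,
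$$\bar p_{\rm vc}-\bar p_{\rm opt}\ \le\ \bar p_{\rm vc}-\bar p_{\rm LB}\ \le\ 7\sqrt\kappa\,\min\Big\{\frac V{\sqrt N},\ \sqrt{\omega V}\Big\}\ \le\ 7\omega\sqrt{\kappa M}.\tag{5}$$

(b) If the $T_m$ have only $J$ distinct distributions, a simple cover achieves (5) with $7\sqrt\kappa$ replaced by $4\sqrt{\kappa+J}$.

*Proof.* See Appendix E. ∎

The last bound in (5) does not involve $N$, the buffer sizes, the shapes of the error functions, or the ages at which they level off. Under the assumption $T_m\le T_{\max}$ of [1], we have $\kappa\le T_{\max}^2$. The gap per source is then at most $7\omega T_{\max}/\sqrt M$.

**Theorem 3.** Suppose every $T_m$ is stochastically dominated by one positive integer variable $T^*$ with finite mean. For each $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$ and the distribution of $T^*$, with the following property. For all $M$ and $N$, Algorithm 1 with a suitable profile, simple cover, slacks, and depth satisfies
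$$\bar p_{\rm vc}-\bar p_{\rm LB}\ \le\ \epsilon V+C\min\{V/N,\ \omega\}\ \le\ \omega(\epsilon M+C).$$

*Proof.* See Appendix F. ∎

For fixed $\omega$ and $T^*$, the parameters can therefore be chosen so that $(\bar p_{\rm vc}-\bar p_{\rm opt})/M\to0$ as $M\to\infty$, however $N$ varies. With finitely many classes of finite mean, one may take $T^*$ to be the sum of one transmission time from each class.

The profile is an offline input, like the dual price in [1]. The policies of Theorems 2(b) and 3 need only Poisson clocks and timers online. Theorem 2(a) uses a cover by point masses. When $T_m\le T_{\max}$, its rates can be computed in $M^{O(T_{\max})}$ arithmetic operations by expanding the polynomial that defines $\Phi$. We make no efficiency claim for Theorem 2(a) with unbounded transmission times.

### B. A Matching Lower Bound

**Theorem 4.** For all $N\ge1$ and $M\ge2N$, there is an instance with unit weights, non-decreasing $\{0,1\}$-valued error functions, and transmission times uniform on $\{1,2\}$, such that
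$$\bar p_{\rm opt}-\bar p_{\rm LB}\ge\sqrt M/4000.$$

*Proof.* See Appendix G. ∎

This instance has $\omega=1$ and $\kappa=3$. Over instances with $\omega\le1$ and $\kappa\le3$, the worst-case gap of the Lagrangian relaxation is therefore $\Theta(\sqrt M)$, uniformly over $1\le N\le M/2$. This is a statement about the relaxation. It does not preclude sharper guarantees relative to $\bar p_{\rm opt}$.

### C. Two Examples

**Example 1 (The index policy needs its attractor condition).** Take $N=r$ channels and three classes of $r$ sources each. Let $T_m=B_m=w_m=1$, and let all initial ages be equal. The classes have errors $p(\delta)=\mathbf 1\{\delta>\theta\}$ with $\theta=2,3,6$. Since $\frac12+\frac13+\frac16=1$, we have $\bar p_{\rm LB}=0$, and Theorem 2 gives $\bar p_{\rm vc}=O(\sqrt r)$.

The Whittle index of [1] is
$$\delta\,p(\delta+1)-\sum_{k\le\delta}p(k)=\theta\,\mathbf 1\{\delta\ge\theta\}.$$
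The policy of [1] serves the sources with the largest positive indices. In each slot it therefore serves one whole class or nobody.

Suppose no error occurs in slots $t+1,\dots,t+7$, where $t\ge1$. Class 6 is served in some slot $s\in[t,t+5]$. Class 2 must then be served in slots $s-1$ and $s+1$. Class 3 is thus in error in slot $s+2$, a contradiction. Hence the index policy has average error at least $r/7$ and is not asymptotically optimal.

**Example 2 (A uniform condition on transmission times is needed).** Take $N=1$, unit weights, and $M$ even. Half of the sources are fast, with $T=1$ and $p(\delta)=\mathbf 1\{\delta>M\}$. The others are slow, with $T=2M$ and $p(\delta)=\mathbf 1\{\delta\ge2M(M+1)\}$. Periods $M$ and $2M^2$ give zero error at total load one, so $\bar p_{\rm LB}=0$.

Suppose slow transmissions fill a fraction $y$ of the time. Each keeps its source free of error for at most $2M^2$ slots. During the second half of each, every fast source is in error. The average error is therefore at least
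$$yM/4+(M/2-yM)^+\ge M/8.$$

## V. Conclusions

For bounded inference errors and transmission times with a common integrable envelope, the Lagrangian bound for remote inference is asymptotically attainable per source once the number of sources is large. The number of channels need not grow, and no attractor condition is required. With uniformly bounded third moments, the gap per source is $O(M^{-1/2})$. This order is exact for the relaxation in the worst case whenever $M\ge2N$. We leave open whether second moments suffice for this rate.

## Appendix A: Proof of Lemma 1

**Part (a).** The upper bound follows from $g_m\ge0$. For the lower bound, fix a policy, a source, a price $\lambda\ge0$, and a horizon $H$. Omit the source index and write $\beta=\beta_m(\lambda)\ge0$.

For accounting purposes, extend the source's schedule from slot $H$ onward by sending whenever it is not in service, ignoring the channel limit. Let $I$ be the number of starts before slot $H$, and let $X_i=S_{i+1}-S_i$. Then $T_i\le X_i\le T_i+H$ for $i\le I$. Define
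$$f(b,k,x)=\mathbb E\sum_{l=k}^{x+T'-1}g(b+l)-\beta x,\qquad f^*(b,k)=\max_{k\le x\le k+H}f(b,k,x).$$
Every non-null rule $(b,x)$ satisfies
$$\mathbb E f(b,T,x(T))=\theta(v-\beta)\le\theta\lambda\rho=\lambda\tau.\tag{6}$$
The maximizers in $f^*$ form a rule, so $\mathbb E f^*(b,T)\le\lambda\tau$ for every $b$.

By causality, $T_{i+1}$ is independent of $(\mathbf 1\{i\le I\},b_i,T_i,X_i)$, and $T_i$ is independent of $(\mathbf 1\{i\le I\},b_i)$. The expected gain in slots $D_1,\dots,D_{I+1}-1$ is therefore
$$\mathbb E\sum_{i\le I}\big[f(b_i,T_i,X_i)+\beta X_i\big]\le\lambda\tau\,\mathbb E I+\beta\,\mathbb E[S_{I+1}-S_1].$$

Next apply (6) to the rule with $b=0$ and $x(k)=k+l$. This gives
$$\sum_{\delta=1}^l g(\delta)\le\beta l+(\beta+\lambda+\omega)\tau\qquad\text{for all }l.$$
The expected gain before slot $D_1$ is thus at most $\beta\,\mathbb E S_1+O(1)$.

Let $T^\vee=\max_{i\le H}T_i$. A finite mean implies $\mathbb E T^\vee=o(H)$. Let $c(t)$ indicate that the source is in service in slot $t$. We have $H\le S_{I+1}\le H+T^\vee$ and
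$$\tau\,\mathbb E I=\mathbb E\sum_{i\le I}T_i\le\mathbb E\sum_{t<H}c(t)+\mathbb E T^\vee.$$
Combining these estimates yields
$$\mathbb E\sum_{t<H}\big[g(\Delta(t))-\lambda c(t)\big]\le\beta H+o(H).$$
Rules approach this rate, so $\beta$ is the optimal net gain of the source. Now sum over the sources and use $\sum_m c_m(t)\le N$. Minimizing over $\lambda$ and applying (1) gives $\bar p_\pi\ge P-V$.

**Part (b).** Choose finitely many rules per source, including the null rule, whose feasible mixtures attain value at least $V-V/n$. Optimizing the mixing weights is a linear program with $M$ equalities and one load constraint. A basic optimal solution has at most $M+1$ positive weights. So at most one source mixes, and it mixes two rules $(\rho',v')$ and $(\rho'',v'')$ with $\rho'\le\rho''$.

Let $\lambda\ge0$ be an optimal multiplier of the load constraint. Because the null rules are included, the dual value is at least $\lambda N$. Hence $\lambda\le V/N$. Complementary slackness gives
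$$v''-v'=\lambda(\rho''-\rho')\le V/N.$$
Also $v''-v'\le\omega$. Assigning the lighter rule to this source preserves feasibility and loses at most $\min\{V/N,\omega\}=V/n$. This proves the bounds on $U$.

Finally, $\sum_m v_m\rho_m\le\min\{U,\omega N\}$. Dividing by $N$ gives $\eta U\le V/n$. ∎

## Appendix B: Proof of Lemma 3

If $f$ is a polynomial and $\xi$ is exponential with mean one, integration by parts gives
$$\mathbb E f'(\xi)=\mathbb E f(\xi)-f(0).\tag{7}$$
We apply this in the variable $\xi_j$, conditionally on the other variables, and write $\partial_j$ for the derivative.

**Part (a).** By (7),
$$\sum_{m\in W}\frac{\alpha_{mj}}{\mu_j}\,\Phi(W\setminus\{m\})=\mathbb E\,\partial_j\prod_{l\in W}\Lambda_l\le\Phi(W).$$

**Part (b).** The virtual network is a Markov process with state $(W,(z_m)_{m\notin W})$, where $z_m>0$ is the remaining rest of source $m$. Let $\bar F_m(z)=\Pr(x_m(T_m)+K>z)$. We first verify that the probability measure $\Pi$ with density proportional to
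$$\Phi(W)\prod_{m\notin W}\bar F_m(z_m)\tag{8}$$
is invariant.

Start from $\Pi$ and run the network for a time $a<1$. The release rates and the density are bounded, and every new rest lasts more than one unit. Hence the probability of two or more events is $O(a^2)$. Put $G_a=\prod_{m\notin W}\bar F_m(z_m+a)$. Up to $O(a^2)$ in total variation, the unnormalized density at time $a$ is the sum of three terms.

- If no event occurs, the contribution is $\Phi(W)\big(1-a\sum_{m\in W}\varphi_m(W)\big)G_a$.
- If one rest ends, the contribution is $a\sum_{m\in W}\Phi(W\setminus\{m\})\,G_a$.
- If one source is released, the contribution is
$$\Phi(W)\sum_{m\notin W}\big[\bar F_m(z_m)-\bar F_m(z_m+a)\big]\prod_{l\notin W,\ l\ne m}\bar F_l(z_l+a).$$

The third term uses $\Phi(W\cup\{m\})\,\varphi_m(W\cup\{m\})=\Phi(W)$. The first two terms add up to $\Phi(W)G_a$.

Now expand (8) by writing each $\bar F_m(z_m)$ as $\bar F_m(z_m+a)$ plus the bracket above. The result differs from the sum of the three terms only by products containing at least two brackets. Each bracket has integral $a$, so the distribution at time $a$ is within $O(a^2)$ of $\Pi$. Markov kernels contract total variation. Dividing a fixed time interval into steps of length $a\to0$ therefore proves invariance.

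The state $W=\mathcal M$ is an atom of positive $\Pi$-measure. It is reachable from every state, because with positive probability no release occurs before all current rests end. The process started there is therefore positive recurrent and regenerative, with stationary law $\Pi$. The fraction of time that source $m$ rests converges almost surely to $\Pi(m\notin W)$. Its rests are i.i.d. with mean $\theta_m+K$. Writing $q_m=1/(\theta_m+K)$, we get
$$A_m(u)/u\to r_m=q_m\,\Pi(m\notin W)\qquad\text{almost surely}.$$

Integrating (8) shows that $\Pi(W)$ is proportional to $\Phi(W)\prod_{l\in W}q_l$. Consequently
$$\Pi(m\notin W)=\frac{\mathbb E\,Q}{\mathbb E[(1+q_m\Lambda_m)Q]},\qquad\text{where } Q=\prod_{l\ne m}(1+q_l\Lambda_l).$$
Since $\sum_l q_l\alpha_{lj}\le\mu_j-s_j$, we have $\partial_jQ\le(1-s_j/\mu_j)Q$. Applying (7) to $\xi_jQ$ gives
$$\mathbb E[\xi_jQ]=\mathbb E Q+\mathbb E[\xi_j\,\partial_jQ]\le\mathbb E Q+(1-s_j/\mu_j)\,\mathbb E[\xi_jQ].$$
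Thus $\mathbb E[\xi_jQ]\le(\mu_j/s_j)\,\mathbb E Q$, and so $\mathbb E[\Lambda_mQ]\le d_m\,\mathbb E Q$. It follows that
$$r_m\ge\frac{q_m}{1+q_md_m}=\frac1{\theta_m+K+d_m}.\qquad∎$$

## Appendix C: Proof of Lemma 4

The constructions in this appendix are used only in the analysis.

**Step 1: Embedding the releases in a Poisson process.** Couple each $T_{m,i}$ with a variable $\tilde T_{m,i}\ge T_{m,i}$ of law $\sum_j\alpha_{mj}\Gamma_j$, keeping the pairs independent. Mark the $i$-th release of source $m$ with $\tilde T_{m,i}$.

Consider the virtual-time filtration that reveals each pair at its release. By Lemma 3(a), releases with mark $k$ have intensity
$$\sum_{m\in W}\varphi_m(W)\sum_j\alpha_{mj}\Gamma_j(k)\le\sum_j\mu_j\Gamma_j(k)\le\nu(k).$$
Add extra points with mark $k$ at the complementary intensity, without affecting the network. The combined process $\mathcal P$ has the constant, finite intensity measure $\nu$.

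A marked point process with deterministic intensity is Poisson, by Watanabe's characterization [18]. Thus $\mathcal P$ has i.i.d. exponential gaps of rate $\mu=\sum_k\nu(k)$. Its marks are i.i.d., independent of the gaps, and distributed as $\tilde T\sim\nu/\mu$. Note that $\mathbb E\tilde T=L/\mu$.

**Step 2: A slower reference system.** The reference system runs Algorithm 1 on the points of $\mathcal P$, and each point holds a channel for its mark. We make three changes.

- The credit added per slot is $c=N/L\le1$ instead of $1$.
- Any channel still idle after step 3 starts an independent filler job distributed as $\tilde T$.
- Initially, the channels are independent and in the stationary regime of the renewal process with intervals $\tilde T$.

Denote its clock and credit by $\hat\sigma$ and $\hat\ell$, and put $\hat y=\hat\sigma+\hat\ell$. We claim that
$$\hat\sigma(t)\le\sigma(t)\quad\text{and}\quad\hat y(t)\le y(t)\qquad\text{for all }t.\tag{9}$$

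Assume (9) before slot $t$, and suppose $\sigma(t)<\hat\sigma(t)$. Since $\hat\sigma(t)\le\hat y(t-1)+c\le y(t-1)+1$, the real clock did not stop for lack of credit. So in slot $t$ all $N$ real channels serve releases whose epochs are at most $\sigma(t)$.

Take one of these releases, with epoch $u$ and real starting slot $S$. Then
$$\hat\sigma(S-1)\le\sigma(S-1)<u<\hat\sigma(t),$$
so the reference system starts it in one of the slots $S,\dots,t$. Its mark is at least its real length, so it is also in service in slot $t$ in the reference system.

These $N$ points fill every reference channel. The reference clock therefore stops no later than $\max\{\hat\sigma(t-1),\sigma(t)\}=\sigma(t)$, a contradiction. The second inequality in (9) now follows from (2) and its analogue for $\hat y$.

**Step 3: Bounding the discarded credit.** By the strong Markov property of $\mathcal P$, the reference system has the following equivalent description. In slot $t$, each idle channel $i$ draws a length $\tilde T_i$ and an independent exponential gap $e_i$ of rate $\mu$. The channel becomes busy for $\tilde T_i$ slots, and the clock advances by $\min\{\sum_ie_i,\ \hat\ell(t-1)+c\}$. In particular, the channels are independent stationary renewal processes. Each starts a job in a given slot with probability $\mu/L$.

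Put
$$z(t)=c-\sum_ie_i,\qquad b(t)=\big(\hat\ell(t-1)+z(t)-K\big)^+,\qquad \nabla(t)=\hat\ell(t)-\hat\ell(t-1).$$
Here $b(t)$ is the credit discarded in slot $t$, and $\hat\ell(t)$ is the projection of $\hat\ell(t-1)+z(t)$ onto $[0,K]$. Therefore
$$\hat\ell(t)z(t)=\hat\ell(t)\nabla(t)+Kb(t),\qquad \hat y(t)=c(t+1)-\sum_{s\le t}b(s).\tag{10}$$

Call the first $\tilde T^h=\min(\tilde T,h)$ slots of a job its *head*, and the remaining slots its *tail*. Let $R(t)$ be the number of unserved head slots, at the beginning of slot $t$, of jobs started before $t$. Let $Y(t)$ be the number of channels serving a tail in slot $t$. No channel idles, so
$$R(t+1)=R(t)+\sum_i\tilde T_i^h-N+Y(t).$$
Since $L\ge\mu\,\mathbb E\tilde T^h$, it follows that
$$Lz(t)\le R(t)-R(t+1)+Y(t)+\zeta(t),\qquad \zeta(t)=\sum_i\big(\tilde T_i^h-\mu e_i\,\mathbb E\tilde T^h\big).\tag{11}$$

Given the past, $\zeta(t)$ has mean zero, and each of its summands has variance $\mathbb E(\tilde T^h)^2$. For one channel, the unserved head equals $k\ge1$ with probability $(\mu/L)\Pr(\tilde T^h>k)$. Let $R^\circ(t)=R(t)-\mathbb E R(t)$. Stationarity and independence of the channels give
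$$\mathbb E Y(t)=ca_1,\qquad \mathbb E\big(R^\circ(t)+\zeta(t)\big)^2\le\frac{N\mu}{L}\,\mathbb E\Big[\sum_{k=1}^{\tilde T^h-1}k^2+(\tilde T^h)^2\Big]\le ca_3.\tag{12}$$

Multiply (11) by $\hat\ell(t)\in[0,K]$, sum over $0\le t<H$, and take expectations. We use three facts:
$$\sum_{t<H}\hat\ell(t)\nabla(t)\ge\frac12\sum_{t<H}\nabla(t)^2,\qquad \mathbb E[\hat\ell(t)\zeta(t)]=\mathbb E[\nabla(t)\zeta(t)],$$
$$\sum_{t<H}\hat\ell(t)\big(R(t)-R(t+1)\big)=\sum_{t<H}\nabla(t)R^\circ(t)-\hat\ell(H-1)R^\circ(H).$$
Together with (10), they give
$$K\sum_{t<H}\mathbb E\,b(t)\le\sum_{t<H}\mathbb E\Big[\nabla(t)\,\frac{R^\circ(t)+\zeta(t)}{L}-\frac{\nabla(t)^2}{2}\Big]+\frac{HKca_1}{L}+O(1).$$
By (12) and the inequality $xy-x^2/2\le y^2/2$, each expectation on the right is at most $ca_3/(2L^2)$. Hence
$$\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\,b(t)\le c\Big(\frac{a_1}L+\frac{a_3}{2KL^2}\Big).$$
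Finally, $\sigma(t)\ge\hat\sigma(t)\ge\hat y(t)-K$ by (9). The second identity in (10) and $c\le1$ complete the proof. ∎

## Appendix D: Proof of Theorem 1

By Lemma 2 and $g_m\ge0$, the gain of source $m$ in slots $D_{m,i},\dots,D_{m,i+1}-1$ is at least
$$G_{m,i}=\sum_{k=T_{m,i}}^{x_m(T_{m,i})+T_{m,i+1}-1}g_m(b_m+k).$$
For each $m$, these variables are stationary and $1$-dependent, with mean $\theta_mv_m$.

Let $\Psi(u)=\sum_m\sum_{i\le A_m(u)-2}G_{m,i}$. The strong law of large numbers and Lemma 3(b) give
$$\Psi(u)/u\to\psi:=\sum_mr_m\theta_mv_m\qquad\text{almost surely}.$$
If $i\le A_m(\sigma(t))-2$, then $D_{m,i+1}\le S_{m,i+2}\le t$. The total gain before slot $t$ is therefore at least $\Psi(\sigma(t))$.

Since $\sigma(t)\le t+1$, the variables $(\psi\sigma(t)-\Psi(\sigma(t)))^+/t$ are uniformly bounded and converge almost surely to zero. Their expectations also converge to zero. Lemma 4 then gives
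$$P-\bar p_{\rm vc}\ge(1-\chi)^+\sum_m\frac{v_m\theta_m}{\theta_m+K+d_m}\ge\sum_mv_m\Big(1-\chi-\frac{K+d_m}{\theta_m}\Big).$$
Substituting $1/\theta_m=\rho_m/\tau_m$ proves (4). ∎

## Appendix E: Proof of Theorem 2

Note that $\kappa\ge1$. The bounds in terms of $U$ are trivial when $U=0$, so assume $U>0$ when proving them.

**Part (a).** Put $\epsilon=\sqrt{\kappa\eta}$. If $\epsilon>1/6$, the first claim follows from $\bar p_{\rm vc}\le P$. Otherwise, let $\Gamma_k$ be the point mass at $k$ and $\alpha_{mk}=\Pr(T_m=k)$. Choose
$$s_k=\frac{\epsilon N}{k^2(k+1)},\qquad K=\frac{\kappa}{\epsilon N},\qquad L=(1+\epsilon)N,\qquad h=\lfloor\kappa/\epsilon\rfloor.$$
Since $\sum_kks_k=\epsilon N$, this $L$ is admissible. The mass added to $\nu$ at $1$ is $N-\sum_m\rho_m$. Also
$$d_m=\frac{\mathbb E[T_m^2(T_m+1)]}{\epsilon N}\le\frac{2\kappa\tau_m}{\epsilon N}.$$
As $\tau_m\ge1$, the last sum in (4) is at most $3\kappa\eta U/\epsilon=3\epsilon U$.

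For positive integers $k$, we have $(k-h)^+\le k^3/(h+1)^2$. Moreover $\mathbb E[T_m^3]/\theta_m\le\kappa\rho_m$. Hence
$$a_1\le\frac{\kappa N}{(h+1)^2}+\sum_{k>h}ks_k=\frac{\kappa N}{(h+1)^2}+\frac{\epsilon N}{h+1}\le2\epsilon^2N.$$

The sources and the added mass together contribute at most $\kappa N$ to $a_3$. The slacks contribute at most
$$\epsilon N\Big(h+\sum_{k>h}\frac{h^2}{k(k+1)}\Big)\le2h\epsilon N\le2\kappa N.$$
So $a_3\le3\kappa N$, and (3) gives $\chi\le\epsilon+2\epsilon^2+\frac32\epsilon\le3\epsilon$. Theorem 1 yields $P-\bar p_{\rm vc}\ge(1-6\epsilon)U$.

For the profile of Lemma 1(b), it follows that
$$\bar p_{\rm vc}-\bar p_{\rm LB}\le V-U+6\sqrt{\kappa\,U\cdot\eta U}\le\frac{2V}n+6V\sqrt{\frac\kappa n}.$$
If $n\ge4$, this is at most $7V\sqrt{\kappa/n}$. If $n<4$, the same bound holds because the gap never exceeds $V$. Finally,
$$V/\sqrt n=\min\{V/\sqrt N,\ \sqrt{\omega V}\}\qquad\text{and}\qquad V\le M\omega.$$
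This proves (5).

**Part (b).** Let $\Gamma_1,\dots,\Gamma_J$ be the distinct distributions, and assign each source to its own distribution. Choose
$$\epsilon=\sqrt{(\kappa+J)\eta},\qquad s_j=\frac{\epsilon N}{J\bar\tau_j},\qquad K=\frac\kappa{\epsilon N},\qquad L=(1+\epsilon)N.$$
Then $d_m=J\tau_m/(\epsilon N)$, so the last sum in (4) is at most $\epsilon U$.

For every $h$ we have $a_3\le\kappa L$, and $a_1\to0$ as $h\to\infty$. The policy does not depend on $h$. Letting $h\to\infty$ in (4) gives $P-\bar p_{\rm vc}\ge(1-\frac52\epsilon)U$. As in part (a), the gap is then at most $4V\sqrt{(\kappa+J)/n}$. ∎

## Appendix F: Proof of Theorem 3

We may assume $\epsilon<1$. Since $\mathbb E T^*<\infty$, there are positive integers $q$ and $h$ such that
$$\sum_{k\ge0}\min\{1/q,\ \Pr(T^*>k)\}\le\epsilon,\qquad \mathbb E(T^*-h)^+\le\epsilon.$$
Use the profile of Lemma 1(b). Assign to source $m$ the distribution with survival function
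$$k\mapsto\min\Big\{\frac{\lfloor q\Pr(T_m>k)\rfloor+1}{q},\ \Pr(T^*>k)\Big\}.$$
This distribution lies between $T_m$ and $T^*$ in the stochastic order. Its mean is at most $\tau_m+\epsilon\le(1+\epsilon)\tau_m$.

Let $k_0$ be the first $k$ with $\Pr(T^*>k)\le1/q$. For $k\ge k_0$, all these survival functions coincide. They therefore form a simple cover with $J\le(q+1)^{k_0}$ members. Choose
$$s_j=\frac{\epsilon N}{J\bar\tau_j},\qquad K=\frac{h^3}{\epsilon N},\qquad L=(1+2\epsilon)N.$$
Then $\sum_j\mu_j\bar\tau_j\le L$ and $d_m\le2J\tau_m/(\epsilon N)$.

The measure $\nu$ has total mass at most $L$, and its normalization is dominated by $T^*$. Hence $a_1\le\epsilon L$ and $a_3\le h^3L$. By (3), $\chi\le2\epsilon+\epsilon+\epsilon/2\le4\epsilon$. Theorem 1 and Lemma 1(b) give
$$\bar p_{\rm vc}-\bar p_{\rm LB}\le4\epsilon V+\Big(2+\frac{h^3+2(q+1)^{k_0}}{\epsilon}\Big)\frac Vn.$$
Replace $\epsilon$ by $\epsilon/4$, and recall that $V/n=\min\{V/N,\omega\}$. ∎

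## Appendix G: Proof of Theorem 4

Let $q=\lfloor M/(2N)\rfloor$, $\theta=3q$, and $M'=2qN$. Then $M'\ge M/2$ and $N\theta=\frac32M'$.

Give $M'$ sources the error function $p(\delta)=\mathbf 1\{\delta>\theta+1\}$. Give the other sources error zero. We may assume that the latter never transmit, since their transmissions can be simulated. The rule with $b=0$ and $x(k)=\max(k,\theta)$ keeps the age at most $\theta+1$ and has load $N/M'$. Hence $\bar p_{\rm LB}=0$.

**Step 1: Missing starts cause errors.** Fix a policy and consider the window of slots $t,\dots,t+\theta-1$. Let $A_t$ be the number of starts in the window, and let $I_t$ be the number of idle channel-slots in it.

At least $(M'-A_t)^+$ of the $M'$ sources have no start in the window. Such a source is in error in slot $t+\theta+1$ unless it starts a transmission of length one in slot $t+\theta$. Given the past, this exception has probability at most $1/2$. The expected error in slot $t+\theta+1$ is therefore at least $\frac12\mathbb E(M'-A_t)^+$.

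**Step 2: Comparison with channels that never idle.** All transmission times have the same distribution. We may thus attach to each channel an i.i.d. sequence of lengths for the transmissions it starts from slot $t$ onward. Let $A_t^*$ be the number of starts in the window if the channels serve these sequences without idling.

If a channel actually idles for $i$ slots of the window, removing this idleness adds at most $i$ starts. Hence $A_t\le A_t^*\le A_t+I_t$.

Write $\langle\cdot\rangle$ for the expectation averaged over $0\le t<H$. Wald's identity gives
$$\langle I\rangle=N\theta-\tfrac32\langle A\rangle+o(1)=\tfrac32\langle M'-A\rangle+o(1).$$
Using $|x|=2x^+-x$, we obtain
$$\langle|A^*-M'|\rangle\le\langle|M'-A|\rangle+\langle I\rangle\le\tfrac52\langle(M'-A)^+\rangle+o(1).$$
With Step 1, this gives
$$\bar p_\pi\ge\tfrac15\inf_t\mathbb E|A_t^*-M'|.\tag{13}$$

**Step 3: Fluctuations of $A_t^*$.** Condition on the history at the beginning of slot $t$. Let $n_s$ be the number of starts in the $s$-th slot of the window when no channel idles. Then $n_1$ is known, and
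$$n_{s+1}=N-n_s/2-Z_s,$$
where $Z_s$ is a sum of $n_s$ fresh independent signs $\pm\frac12$. Solving this recursion gives
$$A_t^*=\text{const}-X,\qquad X=\sum_{s=1}^{\theta-1}c_sZ_s,\qquad c_s=\sum_{i=0}^{\theta-1-s}\big(-\tfrac12\big)^i\in\big[\tfrac12,1\big].$$

Reveal the signs one at a time. Then $X$ is the final value of a mean-zero martingale with at most $N\theta$ steps, each of magnitude between $\frac14$ and $\frac12$. Since $n_s+n_{s+1}\ge N$, there are at least $N\lfloor(\theta-1)/2\rfloor\ge N\theta/3$ steps. Thus $\mathbb E X^2\ge N\theta/48$.

Azuma's inequality gives $\Pr(|X|>x)\le2e^{-2x^2/(N\theta)}$, and integration gives $\mathbb E X^4\le(N\theta)^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb E X^2)^{3/2}}{(\mathbb E X^4)^{1/2}}\ge\frac{\sqrt{N\theta}}{48^{3/2}}.$$
Because $X$ has mean zero, $\mathbb E|X-y|\ge\frac12\mathbb E|X|$ for every constant $y$. Substituting into (13) and using $N\theta\ge3M/4$, we conclude that
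$$\bar p_\pi\ge\frac{\sqrt{3M/4}}{10\cdot48^{3/2}}\ge\frac{\sqrt M}{4000}.\qquad∎$$
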